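\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\boxit}[1]{\par\medskip\noindent\fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}
\newcommand{\kB}{\kappa_{\rm B}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\half}{\tfrac12}
\newcommand{\ASTR}{{\sf ASTR1}}
\DeclareMathOperator*{\average}{average}

\title{A Short Complexity Proof for a Class of Adagrad-Like\\
Objective-Function-Free Optimization Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Gratton, Jerad and Toint on the
complexity of their Adagrad-like trust-region methods, which may use curvature
but never evaluate the nonconvex objective function. The proof treats all
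exponents $\mu\in(0,1)$ in the scaling factors together, needs no
sufficient-decrease estimate for the Cauchy point, and ends with one linear
inequality. It yields an explicit bound containing a free parameter, three
choices of which give the three original constants. A fourth choice gives a
bound that is continuous in $\mu$, without assuming bounded gradients.
\end{abstract}

{\small\noindent\textbf{Keywords:} Adagrad, objective-function-free
optimization (OFFO), trust regions, evaluation complexity.}

\section{Introduction}

Objective-Function-Free Optimization (OFFO) algorithms minimize a function
using only its derivatives, Adagrad \cite{DHS,MS} being a familiar example.
Gratton, Jerad and Toint \cite{GJT} placed deterministic Adagrad in a class of
trust-region methods, called \ASTR, whose members may use an indefinite
quadratic model, inexact steps, and non-monotone scaling factors comparable to
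any power $\mu\in(0,1)$ of the accumulated squared gradients. Their main result
\cite[Theorem~3.2]{GJT} bounds the average of the first $k+1$ squared gradient
norms by an explicit constant divided by $k+1$.

The original proof has three stages. The model decrease at the Cauchy point is
estimated by distinguishing two cases and using a uniform lower bound on the
scaling factors. A summation lemma then bounds the second-order errors in terms
of the unknown sum of squared gradients. This gives a nonlinear inequality for
that sum, which is derived and solved separately for $\mu<\half$, for
$\mu=\half$ (with the Lambert function) and for $\mu>\half$. Extensions to
multilevel and bound-constrained problems \cite{GKT,GJKT} follow similar lines.
For $\mu=\half$, and in a wider stochastic setting, Bellavia, Gratton, Morini
and Toint \cite{BGMT} keep the three stages but solve the last inequality by an
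elementary lemma. The recent theory of \cite{GT} also balances a square root
against a logarithm.

Another line of work, on first-order methods with $\mu=\half$, separates the
iterations whose scaling factor is below a fixed multiple of the Lipschitz
constant from the others. This idea is found in \cite{LYC,WWB}, and in
componentwise form in \cite{TP}. The closest argument to ours is that of Liu,
Nguyen, Ene and Nguyen \cite[Lemma~A.10]{LNEN}, who use it to bound the scaling
factors of plain Adagrad explicitly. We borrow this separation, as well as the
classical comparison of a sum with an integral, used for generalized Adagrad
stepsizes in \cite{LO}.

Our aim is to prove the whole theorem of \cite{GJT}, constants included, by an
argument as short as those known for plain Adagrad. We proceed as follows.
\begin{enumerate}
\item We remove the estimate of the Cauchy decrease (Section~\ref{s:class}).
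It is enough that the Cauchy step be no worse, for the model, than the full
scaled gradient step, even when the latter increases the model.
\item We separate the error terms at an arbitrary level $\lambda$
(Section~\ref{s:main}). The resulting inequality is linear and has the same
form for every $\mu$.
\item We obtain the three constants of \cite{GJT} by choosing $\lambda$.
\end{enumerate}

\noindent\textbf{Notations.} The symbol $\|\cdot\|$ stands for the Euclidean
norm and the induced matrix norm. In a double subscript, the component comes
first and the iteration second. We write $\log^+x=\max[0,\log x]$.

\section{The \ASTR\ class of minimization methods}\label{s:class}

We wish to minimize $f:\mathbb{R}^n\to\mathbb{R}$ under the assumptions of
\cite{GJT}:
\begin{description}
\item[AS.1:] $f$ is of class $C^1$, with gradient $g$;
\item[AS.2:] for some $L\ge0$, $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb{R}^n$;
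\item[AS.3:] $f$ is bounded below by a constant $\flow$.
\end{description}
The only outside result we use is the standard consequence of AS.1 and AS.2
\cite[Lemma~1.2.3]{Nest}
\begin{equation}\label{taylor}
f(x+s)\le f(x)+g(x)^Ts+\half L\|s\|^2\qquad(x,s\in\mathbb{R}^n).
\end{equation}
Here is the algorithm of \cite{GJT}.

\boxit{\textbf{Algorithm 2.1: \ASTR}
\begin{description}
\item[Step 0: Initialization.] Choose $x_0$, $\kB\ge1$ and $\tau\in(0,1]$, and let $k=0$.
\item[Step 1: Scaled gradient step.] Evaluate $g_k=g(x_k)$, choose scaling
factors $w_{i,k}>0$ and let $s^L_{i,k}=-g_{i,k}/w_{i,k}$ for $i\in\{1,\ldots,n\}$.
\item[Step 2: Model.] Choose a symmetric $B_k$ with $\|B_k\|\le\kB$ and let
$m_k(s)=g_k^Ts+\half s^TB_ks$.
\item[Step 3: Step.] The Cauchy step is $s_k^Q=\gamma_ks_k^L$, where
\begin{equation}\label{gamma}
\gamma_k=\begin{cases}
\min\left[1,\dfrac{|g_k^Ts_k^L|}{(s_k^L)^TB_ks_k^L}\right]&\text{if }(s_k^L)^TB_ks_k^L>0,\\[2ex]
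1&\text{otherwise.}\end{cases}
\end{equation}
Take any $s_k$ satisfying
\begin{equation}\label{step}
|s_{i,k}|\le|s^L_{i,k}|\quad(i\in\{1,\ldots,n\})
\qquad\text{and}\qquad m_k(s_k)\le\tau\,m_k(s_k^Q).
\end{equation}
\item[Step 4: Update.] Let $x_{k+1}=x_k+s_k$ and repeat from Step~1 with $k+1$ in place of $k$.
\end{description}}

\noindent
We need one property of this iteration, which holds for arbitrary positive
scaling factors.

\boxit{\begin{lemma}\label{l:descent}
Under AS.1 and AS.2, every iteration $j\ge0$ of \ASTR\ satisfies
\begin{equation}\label{descent}
f(x_{j+1})-f(x_j)\le-\tau\sum_{i=1}^n\frac{g_{i,j}^2}{w_{i,j}}
+(\kB+L)\sum_{i=1}^n\frac{g_{i,j}^2}{w_{i,j}^2}.
\end{equation}
\end{lemma}}

\begin{proof}
Since $g_j^Ts_j^L\le0$, the number $\gamma_j$ in \eqref{gamma} minimizes the
quadratic $\gamma\mapsto m_j(\gamma s_j^L)$ on $[0,1]$. Hence
$m_j(s_j^Q)\le m_j(s_j^L)$. By \eqref{taylor}, \eqref{step} and the bounds
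$\|B_j\|\le\kB$ and $\tau\le1$,
\begin{align*}
f(x_{j+1})-f(x_j)&\le m_j(s_j)+\half(\kB+L)\|s_j\|^2\\
&\le\tau\,m_j(s_j^L)+\half(\kB+L)\|s_j^L\|^2
\;\le\;\tau\,g_j^Ts_j^L+(\kB+L)\|s_j^L\|^2.\qedhere
\end{align*}
\end{proof}

\section{Complexity of the Adagrad-like variants of \ASTR}\label{s:main}

Fix $\varsigma,\vartheta\in(0,1]$, $\theta>0$ and $\mu\in(0,1)$. The
Adagrad-like scaling factors of \cite{GJT} are those satisfying
\begin{equation}\label{weights}
\sqrt{\vartheta}\,\theta\,t_{i,j}^\mu\le w_{i,j}\le\theta\,t_{i,j}^\mu,
\qquad\text{where}\qquad t_{i,-1}=\varsigma,\quad t_{i,j}=t_{i,j-1}+g_{i,j}^2.
\end{equation}
We set $\Gamma_0=f(x_0)-\flow$ and
\[
a=\frac{\theta\,\Gamma_0}{\tau},\qquad
b=\frac{\kB+L}{\tau\vartheta\theta},\qquad
I(\lambda)=\int_\varsigma^\lambda\frac{dt}{t^{2\mu}}.
\]

\boxit{\begin{theorem}\label{t:main}
Assume AS.1--AS.3 and let \ASTR\ use the scaling \eqref{weights}. Then, for
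every $k\ge0$ and every $\lambda\ge\varsigma$ with $\lambda^\mu>b$,
\begin{equation}\label{main}
\sum_{j=0}^k\|g_j\|^2\le\max\left\{\varsigma,\;
\left[\frac{2^\mu\big(a+nb\,I(\lambda)\big)}{1-b\lambda^{-\mu}}\right]^{\frac1{1-\mu}}\right\}.
\end{equation}
\end{theorem}}

\begin{proof}
With sums running over $1\le i\le n$ and $0\le j\le k$, let
$S=\sum g_{i,j}^2$ and $P=\sum g_{i,j}^2/t_{i,j}^\mu$. Summing \eqref{descent}
over $j$, using AS.3 and \eqref{weights}, and multiplying by $\theta/\tau$, we
find
\[
P\le a+b\sum\frac{g_{i,j}^2}{t_{i,j}^{2\mu}}.
\]
In the last sum, the terms with $t_{i,j}>\lambda$ add up to at most
$\lambda^{-\mu}P$. Each other term is at most the integral of the decreasing
function $t^{-2\mu}$ over $[t_{i,j-1},t_{i,j}]$, an interval of length
$g_{i,j}^2$. For each $i$, these intervals lie in $[\varsigma,\lambda]$ and do
not overlap. Therefore
\begin{equation}\label{linear}
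P\le a+b\lambda^{-\mu}P+nb\,I(\lambda).
\end{equation}
If $S>\varsigma$, then $t_{i,j}\le\varsigma+S\le2S$ throughout, so that
$S^{1-\mu}\le2^\mu P$, and \eqref{linear} gives \eqref{main}.
\end{proof}

The right-hand side of \eqref{main} does not depend on $k$, so the rate of
convergence is now established for the whole class. It remains to check that
nothing has been lost in the constants, which we reproduce exactly as they
stand in \cite{GJT}.

\boxit{\begin{theorem}[{\cite[Theorem~3.2]{GJT}}]\label{t:gjt}
Assume AS.1--AS.3 and let \ASTR\ use the scaling \eqref{weights}. Then, for
every $k\ge0$,
\[
\average_{j\in\{0,\ldots,k\}}\|g_j\|^2\le\frac{\kappa}{k+1},
\]
where $\kappa$ is equal to

(i) if $0<\mu<\half$,
\[
\kappa_1=\max\left\{\varsigma,
\left[\frac{2^{2\mu}\vartheta(1-2\mu)\theta^2\Gamma_0}{n(\kB+L)}\right]^{\frac1{1-2\mu}},
\left[\frac{4n\kB(\kB+L)}{(1-2\mu)\tau\theta\varsigma^\mu\vartheta^{3/2}}\right]^{\frac1\mu}\right\};
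\]
(ii) if $\mu=\half$,
\[
\kappa_2=\max\left\{\varsigma,\;\frac12e^{\frac{2\Gamma_0\vartheta\theta^2}{n(\kB+L)}},\;
\frac1{2\varsigma}\left(\frac{8n\kB(\kB+L)}{\tau\vartheta^{3/2}\theta}\right)^2
\left|W_{-1}\!\left(-\frac{\tau\varsigma\theta\vartheta^{3/2}}{8n\kB(\kB+L)}\right)\right|^2\right\};
\]
(iii) if $\half<\mu<1$,
\[
\kappa_3=\max\left\{\varsigma,
\left[\frac{2^{1+\mu}\kB}{\tau\varsigma^\mu\sqrt\vartheta}
\left(\Gamma_0\theta+\frac{n(\kB+L)\varsigma^{1-2\mu}}{2\vartheta\theta(2\mu-1)}\right)\right]^{\frac1{1-\mu}}\right\}.
\]
\end{theorem}}

\noindent
Here $W_{-1}(z)$ is the solution $W\le-1$ of $We^W=z$. Statement (ii)
presupposes that it exists, that is, that its argument lies in $[-1/e,0)$.

\begin{proof}
Let $\rho=\kB/(\varsigma^\mu\sqrt\vartheta)\ge1$. For (i) and (ii) we take
$\lambda=\kappa\ge\varsigma$. Theorem~\ref{t:main} applies, and bounds
$\sum_{j=0}^k\|g_j\|^2$ by $\lambda$, provided that
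\begin{equation}\label{check}
b\le\tfrac14\lambda^\mu\qquad\text{and}\qquad
2^\mu\big(a+nb\,I(\lambda)\big)\le\tfrac34\lambda^{1-\mu}.
\end{equation}

(i) The third entry of $\kappa_1$ is $[4\rho nb/(1-2\mu)]^{1/\mu}$, whence
$b\le nb/(1-2\mu)\le\frac14\lambda^\mu$. Both $a$ (by the second entry) and
$nb\,I(\lambda)$ (by integration) are at most
$nb\,\lambda^{1-2\mu}/(1-2\mu)\le\frac14\lambda^{1-\mu}$. As $2^\mu<\frac32$,
\eqref{check} holds.

(ii) Let $\omega\ge1$ be the value of $|W_{-1}|$ in $\kappa_2$, so that
$\omega e^{-\omega}=\sqrt\varsigma/(8\rho nb)$. The last two entries of
$\kappa_2$ are then $\half e^{2a/(nb)}$ and $\half\varsigma e^{2\omega}$.
Writing $\lambda=\half\varsigma e^{2y}$ and recalling that $\varsigma\le1$, we
have $a\le nby$, $y\ge\omega$ and $I(\lambda)=\log(\lambda/\varsigma)\le2y$.
Since $ye^{-y}$ decreases on $[1,\infty)$,
\[
b\le nby\le nb\,\omega e^{-\omega}e^y\le\tfrac18\sqrt{2\lambda}
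\qquad\text{and}\qquad
\sqrt2\,\big(a+nb\,I(\lambda)\big)\le3\sqrt2\,nby\le\tfrac34\sqrt\lambda,
\]
and \eqref{check} holds again.

(iii) As $\lambda\to\infty$, the square bracket in \eqref{main} tends to
$2^\mu(a+nb\,I(\infty))$, where $I(\infty)=\varsigma^{1-2\mu}/(2\mu-1)$. The
square bracket in $\kappa_3$ equals $2^\mu\rho\,(2a+nb\,I(\infty))$, which is
at least as large.
\end{proof}

\noindent
We add a few comments on these two results.
\begin{enumerate}
\item The choice $\lambda_\star=\max[\varsigma,(2b)^{1/\mu}]$ in \eqref{main}
gives, for all $\mu\in(0,1)$,
\begin{equation}\label{star}
\sum_{j=0}^\infty\|g_j\|^2\le\max\left\{\varsigma,
\left[2^{1+\mu}\big(a+nb\,I(\lambda_\star)\big)\right]^{\frac1{1-\mu}}\right\}.
\end{equation}
This bound is continuous in $\mu$, whereas $\kappa_1$ and $\kappa_3$ blow up as
$\mu\to\half$. The continuous bounds mentioned in \cite{GJT} require uniformly
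bounded gradients.

\item For $\mu=\half$, the second entry in \eqref{star} is
\[
\frac8{\tau^2}\left[\theta\,\Gamma_0+\frac{2n(\kB+L)}{\vartheta\theta}
\log^+\!\left(\frac{2(\kB+L)}{\tau\vartheta\theta\sqrt\varsigma}\right)\right]^2.
\]
It is quadratic in $\Gamma_0$, like the bounds that follow from
\cite{LNEN,BGMT}, while $\kappa_2$ is exponential in $\Gamma_0$. For the value
$\theta=\sqrt n$ recommended in \cite{GJT}, its explicit growth with $n$ is at
most linear.

\item Theorem~\ref{t:main} holds for every $\theta>0$. This includes the large
values for which $\kappa_2$ is undefined. It also includes $\theta<1$, where
the lower bound $w_{i,j}\ge\varsigma^\mu\sqrt\vartheta$ underlying
\cite[(3.13)]{GJT} may fail. The constants stated in \cite{GJT} are thus valid
for $\theta<1$ as well.
\end{enumerate}

\noindent
The following table compares the proofs discussed in the introduction, when
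they are applied to deterministic unconstrained problems.
\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|l|}
\hline
Proof & $\mu$ & Treatment of $B_k$ & Final step\\
\hline
\cite{GJT} & $(0,1)$ & two cases, lower bound on $w_{i,k}$ & three nonlinear inequalities\\
\cite{BGMT} & $\half$ & two cases, lower bound on $w_{i,k}$ & lemma on $c_1t\le c_2+c_3\log t$\\
\cite{LNEN} & $\half$ & $B_k=0$ only & separation at a fixed level\\
Theorem~\ref{t:main} & $(0,1)$ & $m_k(s_k^Q)\le m_k(s_k^L)$ & linear inequality \eqref{linear}\\
\hline
\end{tabular}
\end{center}
For plain Adagrad and $\lambda=\lambda_\star$, our argument is essentially that
of \cite{LNEN}. Lemma~\ref{l:descent} and the freedom in $\lambda$ are what
carry it to the full statement of Theorem~\ref{t:gjt}.

\section{Conclusions}

We have derived the complexity theorem of Gratton, Jerad and Toint, with its
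original constants, from a comparison of two model values and one linear
inequality. The three ranges of $\mu$ and the Lambert function play no part in
the convergence argument, and appear only when the bound is compared with the
original formulae. Since the Cauchy estimate avoided here is also used for
bound-constrained and stochastic problems \cite{GJKT,BGMT}, it would be worth
examining whether those analyses can be shortened in the same way.

\end{document}
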